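# Frugal Quantile Estimation: One Step of Analysis Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Muthukrishnan and Sandler estimate the median of a stochastic stream with one unit of memory. Their analysis says that the estimate approaches the median quickly and is stable once there. We prove both properties from inequalities about a single update, with no auxiliary walks and no concentration inequality other than Markov's. Stability follows from a short induction, which also removes the dependence on the stream length from their bound. Their approach theorem is false without side conditions. We give counterexamples, and prove its time bound in the setting of their analysis for every failure probability up to $1/100$.

## 1 Introduction

A system that tracks a median for each of millions of users or addresses can afford only a word or two for each. General quantile summaries such as [2] need much more. Ma, Muthukrishnan and Sandler [1] showed that one word is enough when the items are independent and identically distributed: keep an estimate $m_t$, and move it one unit towards each new item.

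Their main result has two parts. Let $F$ be the distribution function of the items, $\delta$ the largest probability of a single value, and $0<\varepsilon<1$.

**Approach** [1, Theorem 1]. With probability at least $1-\varepsilon$, the rank $F(m_t)$ enters $[\frac12-\delta,\frac12+\delta]$ before time
$$T=\frac{M\log(1/\varepsilon)}{\delta}.\tag{A}$$
Here $M$ is the value of the median, which is also its distance from the standard starting point $0$.

**Stability** [1, Theorem 2]. If the estimate starts at the median, then
$$\Pr\Big[\,\big|F(m_t)-\tfrac12\big|>2\sqrt{\delta\ln(t/\varepsilon)}\,\Big]\le\varepsilon.\tag{S}$$

The obstacle is that successive moves are dependent. Both proofs in [1] modify the walk after a crossing time, compare the result with an independent walk by stochastic dominance, and apply Hoeffding's inequality. The stability proof also needs a decomposition by last visit, a union bound over time, and a split into short and long excursions. We instead find bounds that one update preserves, so independence of the moves is never needed. Our contributions are these.

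- We prove (S) by induction on $t$, with $\ln(2/\varepsilon)$ in place of $\ln(t/\varepsilon)$. The error bound therefore does not grow with the stream.
- We prove (A) for $\varepsilon\le1/100$ in two cases. One is any start between $0$ and the median, which is the setting fixed in [1, Section 4.1]. The other is any start at all, when $M$ is at least its distance to the median and at least $1/\delta$. We also give a bound for all starts and all $\varepsilon$.
- We show that (A) needs some restriction on $\varepsilon$ and some restriction on the start.

Sections 2 and 3 fix notation and recall the algorithms. Section 4 contains the proofs, and Section 5 extends them to other quantiles. Section 6 discusses related work, and Section 7 concludes.

## 2 Background and Notations

The items $s_1,s_2,\dots$ are independent copies of a random variable $X$ with values in $\{1,\dots,N\}$. As in [1], $F(x)=\Pr[X<x]$, so for every integer $x$,
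$$0\le F(x+1)-F(x)\le\delta\le1.$$
A *median* is an integer $m^*$ with $F(m^*)\le\frac12\le F(m^*+1)$; we fix any one. The *window*
$$W=\{x\in\mathbb Z:\ |F(x)-\tfrac12|\le\delta\}$$
is an interval containing $m^*$ and $m^*+1$.

Both $\log$ and $\ln$ appear in [1], and $\log$ is used there to count bits. We accordingly take $\log$ to base 2. The other reading is discussed after Theorem 1.

## 3 Frugal Streaming Algorithm

*Frugal-1U-Median* starts from an integer $m_0$, normally $0$, and sets
$$m_{t+1}=m_t+\operatorname{sign}(s_{t+1}-m_t).$$
From $x$ it moves up with probability $1-F(x+1)$ and down with probability $F(x)$.

*Frugal-1U* estimates the $q$-quantile by carrying out each increment with probability $q$ and each decrement with probability $1-q$. For $q=\frac12$ it is Frugal-1U-Median, except that a fair coin decides whether each item is ignored.

The transition probabilities of both versions occur in [1], and our theorems hold for both. Ignoring items only delays the estimate, so it suffices to prove approach for Frugal-1U. The state of Frugal-1U at time $t$ is that of Frugal-1U-Median at an independent binomial time. Since our stability bound does not depend on $t$, it suffices to prove it for Frugal-1U-Median.

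## 4 Analysis

### 4.1 Approaching Speed

Consider Frugal-1U with $q=\frac12$ and $m_0\notin W$, which forces $\delta<\frac12$. Let $\tau$ be the first time the estimate is in $W$. Let $D_t$ be the distance from $m_t$ to $W$ for $t<\tau$, and put $D_t=0$ for $t\ge\tau$. We must bound $\Pr[\tau\ge T]$ for real $T>0$.

**Lemma 1.** *Given the past, if $D_t=k\ge1$, the distance increases by one with probability at most $(1-2\delta)/4$. It decreases by one with probability at least $(1+2\delta)/4$ if $k\ge2$, and at least $1/4$ if $k=1$.*

*Proof.* Let $x=m_t$. To the left of $W$, the two probabilities are $F(x)/2$ and $(1-F(x+1))/2$. Here $F(x)<\frac12-\delta$, so $F(x+1)<\frac12$; and $F(x+1)<\frac12-\delta$ if $k\ge2$. To the right of $W$ the two probabilities are exchanged, and $F(x+1)\ge F(x)>\frac12+\delta$. ∎

**Lemma 2.** $\Pr[\tau\ge T]\le\exp(2\delta D_0-\delta^2T)$.

*Proof.* Let $V_t=(1+2\delta)^{D_t-1}$ for $t<\tau$, and $V_t=0$ for $t\ge\tau$. A move away from $W$ increases $V_t$ by the fraction $2\delta$. A move towards $W$ removes the fraction $2\delta/(1+2\delta)$, or all of $V_t$ if $D_t=1$. By Lemma 1, the expected fraction gained is at most $\delta/2-\delta^2$, and the expected fraction lost is at least $\delta/2$. Hence
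$$\Pr[\tau>t]\le\mathbf E V_t\le(1+2\delta)^{D_0-1}(1-\delta^2)^t\le e^{2\delta D_0-\delta^2(t+1)}.$$
Take $t=\lceil T\rceil-1$. ∎

Thus $2D_0/\delta+\ln(1/\varepsilon)/\delta^2$ steps suffice for every start and every $\varepsilon$. In the setting of [1], where $0\le m_0<m^*=M$, we have
$$D_0\le M\qquad\text{and}\qquad\tfrac12\le F(M+1)\le\delta M.\tag{1}$$
The number of steps is then at most $2M(1+\ln(1/\varepsilon))/\delta$. For $\varepsilon\le\frac12$ this is already (A) up to a constant factor. The next lemma serves only to recover the constant.

**Lemma 3.** *If $M\ge2$ and $D_t\le M$ always, then $\Pr[\tau\ge T]\le e^{2-\delta T/M}$.*

*Proof.* Put $\mu=M/\delta>4$. We may assume $T\ge\mu$. By Lemma 1, the expected decrease from $D_t=k$ is at least $\delta$ if $2\le k\le M$, and at least $\delta/2$ if $k=1$. In both cases it is at least $k/\mu$ and at least $\delta/2$. Therefore
$$\mathbf E D_t\le Me^{-t/\mu}\qquad\text{and}\qquad\tfrac\delta2\Pr[\tau>t]\le\mathbf E D_t-\mathbf E D_{t+1}.$$
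Let $t_0=\lfloor T-\mu\rfloor$, and sum the second inequality over the integers $t_0\le t<T$. There are at least $\mu$ of them, and each has $\Pr[\tau>t]\ge\Pr[\tau\ge T]$. So $\frac M2\Pr[\tau\ge T]\le\mathbf E D_{t_0}$, and
$$\Pr[\tau\ge T]\le2e^{-t_0/\mu}\le2e^{5/4-T/\mu}\le e^{2-T/\mu}.\qquad∎$$

**Theorem 1.** *Let $m_0\notin W$, and suppose that either*

1. *$0\le m_0<m^*$ and $M=m^*$, or*
2. *$M\ge|m_0-m^*|$ and $M\ge1/\delta$.*

*Then $\Pr[\tau\ge T]\le e^{2-\delta T/M}$ for every $T>0$. In particular, let $\varepsilon\le1/100$ and $T=M\log(1/\varepsilon)/\delta$. Then with probability at least $1-\varepsilon$, some $t<T$ has $F(m_t)\in[\frac12-\delta,\frac12+\delta]$.*

*Proof.* In case 1 the estimate never becomes negative, so $D_t\le M$. Also $M\ge2$, by (1) and $\delta<\frac12$. Hence Lemma 3 applies.

In case 2 we may assume $\delta T/M\ge2$. Lemma 2 gives the bound $\exp(\delta M(2-\delta T/M))$, and $\delta M\ge1$.

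For the stated $T$ the bound equals $e^2\varepsilon^{1/\ln2}\le e^2\varepsilon^{1.44}\le\varepsilon$, because $100^{0.44}>e^2$. ∎

Lemma 3 also covers the mirror image of case 1, namely $m^*<m_0\le N$ with $M=N-m^*$.

For every $\varepsilon$, the theorem shows that $M(2+\ln(1/\varepsilon))/\delta$ steps suffice. If the logarithm in (A) is read as natural, this exceeds (A) by the additive term $2M/\delta$.

We have not optimized the thresholds $1/100$ and $1/\delta$. The following examples show that the conditions cannot simply be dropped, whichever base is meant.

**Example 4.1.** Always $\tau\ge D_0$, so the failure probability is $1$ whenever $T\le D_0$. In (A) this happens when $\varepsilon$ is close to $1$. If $M$ is the value of the median, it also happens for any $\varepsilon$ when the start is far enough to the right.

**Example 4.2.** If $M$ is the distance to the median, (A) can fail for a nearby start, even for small $\varepsilon$. Let $n$ be large and even, $\delta=1/n$ and $a=n^2+n$. Let $X$ be uniform on
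$$\{1,\dots,\tfrac n2-2\}\cup\{a,\dots,a+\tfrac n2+1\}.$$
The window begins at $a+1$, and $F(a+2)=\frac12$. Take $m_0=a$, $M=2$ and $\varepsilon=2^{-n}$, so that $T=2j$ with $j=n^2$.

Consider the $\pm1$ paths of length $2j$ from $a$ to $a$ that never exceed $a$. They are counted by the $j$th Catalan number, which is at least $4^j/((j+1)(2j+1))$. Frugal-1U-Median follows each with probability $(\frac12-2\delta)^j(\frac12+2\delta)^j$. So for both algorithms,
$$\Pr[\tau\ge T]\ge\frac{(1-16/n^2)^{n^2}}{(n^2+1)(2n^2+1)}=\Omega(n^{-4}),$$
which exceeds $\varepsilon$ for large $n$.

### 4.2 Stability

Consider Frugal-1U-Median with $m_0=m^*$. For $x>m^*$ put
$$r_x=\frac{1-F(x)}{F(x)},\qquad g(x)=\prod_{m^*<i\le x}r_i,$$
and put $g(x)=1$ for $x\le m^*$. Note that $r_x$ is non-increasing.

**Lemma 4.** *$\Pr[m_t\ge x]\le g(x)$ for all integers $x$ and all $t\ge0$.*

*Proof.* The claim is clear if $t=0$ or $x\le m^*$. Let $x>m^*$. By the update rule, $m_{t+1}\ge x$ in exactly two cases: $s_{t+1}\ge x$ and $m_t\ge x-1$, or $s_{t+1}<x$ and $m_t\ge x+1$. The new item is independent of $m_t$, so by induction
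$$
\begin{aligned}
\Pr[m_{t+1}\ge x]&\le(1-F(x))\,g(x-1)+F(x)\,g(x+1)\\
&=F(x)(1+r_{x+1})\,g(x)\\
&\le F(x)(1+r_x)\,g(x)=g(x).\qquad∎
\end{aligned}
$$

**Lemma 5.** *$\Pr[F(m_t)>\frac12+\omega]\le e^{-2\omega^2/\delta}$ for all $\omega>0$ and $t\ge0$.*

*Proof.* Let $x$ be the least integer with $F(x)>\frac12+\omega$; if there is none, the probability is zero. By Lemma 4 it suffices to bound $g(x)$. The function $\ln\frac y{1-y}$ vanishes at $\frac12$ and has derivative at least $4$, so $r_i\le e^{-4(F(i)-1/2)}$ for $i>m^*$. Also $F(x-j)-\frac12>\omega-j\delta$ for $j\ge0$, and in particular $x-j>m^*$ whenever $j\delta\le\omega$. Hence
$$\sum_{m^*<i\le x}\big(F(i)-\tfrac12\big)\ \ge\sum_{0\le j\le\omega/\delta}(\omega-j\delta)\ \ge\int_0^{\omega/\delta}(\omega-u\delta)\,du=\frac{\omega^2}{2\delta},$$
and $g(x)\le e^{-2\omega^2/\delta}$. ∎

**Theorem 2.** *If $m_0=m^*$, then for every $t\ge0$ and $0<\varepsilon<1$,*
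$$\Pr\Big[\,\big|F(m_t)-\tfrac12\big|>2\sqrt{\delta\ln(2/\varepsilon)}\,\Big]\le\varepsilon.$$
*In particular, (S) holds for every $t\ge2$.*

*Proof.* Lemmas 4 and 5 do not use positivity of the items, so they apply to the negated stream. That stream has estimate $-m_t$, median $-m^*$ and distribution function $x\mapsto1-F(1-x)$. Thus $\Pr[F(m_t+1)<\frac12-\omega]\le e^{-2\omega^2/\delta}$. Since $F(m_t+1)\le F(m_t)+\delta$, the two tails together give
$$\Pr\big[\,|F(m_t)-\tfrac12|>\delta+\omega\,\big]\le2e^{-2\omega^2/\delta}.\tag{2}$$
Take $L=\ln(2/\varepsilon)$ and $\omega=\sqrt{\delta L/2}$, so that the right side is $\varepsilon$. As $\delta\le1$ and $L\ge\ln2$, we have $\delta+\omega\le(1.21+0.71)\sqrt{\delta L}<2\sqrt{\delta L}$. ∎

The remaining case $t=1$ of (S) is degenerate. There $|F(m_1)-\frac12|\le\min(2\delta,\frac12)\le\sqrt\delta$ with certainty, so (S) holds for $\varepsilon\le e^{-1/4}$. As $\varepsilon\to1$ its radius tends to zero, and it fails whenever $F$ omits the value $\frac12$.

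## 5 Extensions to Any Quantile

It is remarked in [1], without proof, that the analysis extends to other quantiles. Our arguments need only small changes. Run Frugal-1U with $0<q<1$, and replace $\frac12$ by $q$ in the definitions of $m^*$ and $W$.

**Approaching speed.** Assume $\delta\le\rho:=\min(q,1-q)$. To the left of $W$, a move away has probability at most $(1-q)(q-\delta)$. A move towards $W$ has probability at least $q(1-q+\delta)$ if $D_t\ge2$, and at least $q(1-q)\ge q\delta$ if $D_t=1$.

Use the base $1+\delta/(1-q)$ in Lemma 2. The expected fraction gained is at most $q\delta-\delta^2$, and the expected fraction lost is at least $q\delta$. To the right of $W$, exchange $q$ and $1-q$. In both cases
$$\Pr[\tau\ge T]\le\exp(\delta D_0/\rho-\delta^2T).$$

**Stability.** Let $m_0=m^*$. Write $G_t(x)=\Pr[m_t\ge x]$, $u=q(1-F(x))$ and $v=(1-q)F(x)$, so that $u+v\le1$. Accounting for the moves between $x-1$ and $x$ gives
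$$G_{t+1}(x)=u\,G_t(x-1)+v\,G_t(x+1)+(1-u-v)\,G_t(x).$$
Define $g$ from $r_x=u/v$. For $x>m^*$ we have $u\,g(x-1)=v\,g(x)$ and $v\,g(x+1)\le u\,g(x)$, so the induction of Lemma 4 goes through. The derivative bound in Lemma 5 gives $r_x\le e^{-4(F(x)-q)}$, and negating the stream exchanges $q$ and $1-q$. Hence (2) and Theorem 2 hold with $q$ in place of $\frac12$, with the same constants.

## 6 Related Work

The algorithms, the two statements, and the observation that the estimate has drift of order $\delta$ outside the window are due to Ma, Muthukrishnan and Sandler [1]. We know of no later proof of their theorems. Cafaro, Coluccia, Epicoco and Pulimeno [3] build private versions of the algorithms and rely on [1] for accuracy, describing its analysis as involved.

Closely related walks are studied in statistics as up-and-down designs, by Derman [4] and by Durham and Flournoy [5]; see Oron [6] for an account. Our function $g$ is the familiar product formula for the stationary weights of such a walk. The closest recent work is by Wei, Li, Chen and Wu [7], on quantile estimation by stochastic gradient descent with a constant step. They record this product for the median, and prove tail bounds for the stationary law when the density is smooth and the step is small. Lemma 4 uses the product as a bound on the whole tail at every finite time, so it needs neither smoothness nor convergence to stationarity.

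The general tools are classical, and we have proved the instances we use.

- The recursion for tail probabilities in Lemma 4 is an instance of Siegmund duality [8].
- Lemma 2 is an exponential drift argument in the manner of Hajek [9].
- Lemma 3 combines multiplicative drift [10] with additive drift; see the survey [11]. Its averaging step follows the usual tail bound for lifetimes that are new better than used in expectation [12].

## 7 Conclusions and Future Directions

Both guarantees for the one-unit algorithm can be read off a single update. A potential shrinks in expectation until the estimate reaches the window, and a product bound on the tail is preserved forever. The first fact gives the approach time of [1], once the necessary side conditions are added. The second gives its stability theorem without the dependence on time.

The two-unit algorithm of [1] is not covered here. Its step size depends on the past, so the recursion behind Lemma 4 does not apply. It would be interesting to find a bound that its update preserves.
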